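# How Much Confidence Can Hide Outside a Subgraph?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The harmonic solution (HS) on a large graph can be approximated on an ε-subgraph, which is grown until every prediction on its surface has confidence at most ε. We ask how confident the whole graph can be at or beyond that surface. The answer has been claimed to be ε. We show that it can be arbitrarily close to 1, and we determine it. If the surface has $m$ vertices, the worst case is exactly $1-(1-\varepsilon)^{\lceil m/2\rceil}$. In terms of a ratio $\rho$ of two effective resistances in the subgraph, it is $1-\Theta(\rho^{-\theta})$, where $\theta=\frac12((1-\varepsilon)^{-1/2}-1)$. It never exceeds $\varepsilon(1+\frac14\ln\rho)$, and the constant $\frac14$ is optimal. This yields a stopping rule that guarantees any prescribed accuracy at every vertex. For an individual vertex, the worst case is hard to approximate within any constant factor under the Small-Set Expansion Hypothesis.

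## 1. INTRODUCTION

Graph-based semi-supervised learning infers missing labels from a few known ones and a similarity graph. Its standard tool is the harmonic solution [17]. Often only the confident predictions are wanted, and Ganu and Kveton [7] proposed finding them on a subgraph. Their method adds the neighbors of all vertices whose confidence exceeds ε, recomputes the HS, and repeats. It ends with a confident core, separated from the rest of the graph by a surface of confidence at most ε.

We study what the unseen part of the graph can do to this picture. That part has no labels and touches only the surface, so it can only average values that are at most ε. One would expect it to be unable to produce a larger value, and Proposition 1 of [7] asserts this. The assertion is false. Averaging raises the low surface values, these raise their neighbors through the subgraph, and the effect compounds.

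Our main result measures the compounding. The relevant parameter is the *spread* $\rho$ of the subgraph, a ratio of effective resistances. In an unweighted graph without regularization, it is at most the depth of the subgraph times the total degree of the labeled vertices. Let $\Phi(\varepsilon,\rho)$ be the supremum of the true confidence outside the core, over all graphs and all their ε-subgraphs of spread at most $\rho$. For all $0<\varepsilon<1$ and $\rho\ge1$, we prove:

$$\Big(\frac{55\rho}{1-\varepsilon}\Big)^{-\theta}\le 1-\Phi(\varepsilon,\rho)\le\Big(\frac{(1-\varepsilon)^2\rho}{2}\Big)^{-\theta},\qquad \Phi(\varepsilon,\rho)\le\varepsilon\Big(1+\frac14\ln\rho\Big). \tag{1}$$

These bounds do not depend on the size or the weights of the unseen part. So the method of [7] becomes sound when its threshold is lowered by a logarithmic factor, and no rule based on ε and $\rho$ alone avoids this factor.

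Section 2 covers background and earlier work. Section 3 proves the upper bounds on confidence and derives the stopping rule. Section 4 gives matching examples, Section 5 proves the hardness result, and Section 6 lists what remains open.

Throughout, graphs are finite, undirected, and positively weighted, and each component contains a labeled vertex. There are $c$ classes, and $l$ is the set of labeled vertices. Functions of vectors act entrywise. We write:

$$q=\frac{\varepsilon}{1-\varepsilon},\qquad \theta=\frac12\Big(\frac1{\sqrt{1-\varepsilon}}-1\Big),\qquad\text{so that } q=4\theta(1+\theta).$$

## 2. RELATED WORK

The HS with regularizer $\gamma\ge0$ assigns a vector $\mathbf f_i=(f_i[1],\dots,f_i[c])$ to each vertex $i$. At a labeled vertex, this is the indicator of the class. Elsewhere it satisfies:

$$\Big(\gamma+\sum_j w_{ij}\Big)f_i[k]=\sum_j w_{ij}f_j[k].$$

The *confidence* at $i$ is $\|\mathbf f_i\|_\infty$. The regularizer acts as an edge of weight $\gamma$ from each unlabeled vertex to a sink. Then $f_i[k]$ is the probability that a random walk from $i$ is absorbed in class $k$. It is also a voltage in the electrical network whose conductances are the weights [6].

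### 2.1 Inference on subgraphs

The closest work is [7], which introduces ε-subgraphs and gives two guarantees. The first is the assertion discussed above. The second bounds the error at core vertices and is not affected by our counterexamples. We strengthen it in Section 3.5.

Local PageRank algorithms [1, 11, 15] and local proximity searches [14, 16] also solve linear systems on part of a graph. They account for the edges that leave the explored set, which makes their estimates one-sided. The HS on an induced subgraph ignores these edges and can err in either direction, so those analyses do not apply to it.

### 2.2 Perturbed networks

Bojchevski and Günnemann [2] certify label propagation against changes to directed edges. Directed edges allow no bound like (1). On a path of four vertices with labeled ends, one heavy directed edge between the inner vertices drives both confidences to 1.

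Hermon and Peres [9], building on Ding and Peres [4], show that merging states of a reversible chain can increase its mixing time by a logarithmic factor, and that this order is optimal. Our logarithm has a similar source: a spectral quantity is monotone, while the pointwise quantity of interest is not. For absorption probabilities, we find the optimal constant and the exact exponent.

We borrow two ideas. Square roots of Green functions are the test functions behind optimal Hardy inequalities [10]. The comparison of energies in Proposition 2 is standard for log-Sobolev inequalities [3]. In addition, inequality (6) is a relative of the quadratic bound on current fluctuations in [8].

## 3. COMPLETIONS OF A SUBGRAPH

We begin with definitions and a small counterexample. We then reduce the problem to the surface, bound the confidence in terms of the spread and of the number of vertices, and apply the bounds to subgraph growth.

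### 3.1 Completions

Let $H$ be a graph on vertices $e\supseteq l$, with harmonic solution $\mathbf f^e$. Its *core* is $e^+=\{i\in e:\|\mathbf f^e_i\|_\infty>\varepsilon\}$ and its *surface* is $e^-=e\setminus e^+$. The core contains $l$. We assume that the surface is nonempty.

DEFINITION 1. *A* completion *of $H$ is a graph $W$ in which $e$ induces $H$, and whose other vertices are unlabeled and have no neighbor in $e^+$. We call these vertices* omitted. *With $\mathbf f^*$ denoting the HS on $W$, let:*

$$\Phi(H)=\sup_W\ \max_{i\notin e^+}\|\mathbf f_i^*\|_\infty .$$

Thus $W$ is a completion exactly when $H$ is an ε-subgraph of $W$ in the sense of [7]. By the maximum principle, the inner maximum is attained on the surface.

Consider two unweighted paths $s,a_1,b_1,t$ and $s,a_2,b_2,t$, where $s$ and $t$ have classes 1 and 2. Let $\gamma=0$ and $\varepsilon=\frac23$. All four unlabeled vertices have confidence $\frac23$, so they form the surface. Add an omitted vertex $x$ adjacent to $a_1$ and $b_2$. The probabilities of class 1 are:

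| | $a_1$ | $b_1$ | $a_2$ | $b_2$ | $x$ |
|---|---|---|---|---|---|
| subgraph | 2/3 | 1/3 | 2/3 | 1/3 | |
| whole graph | 3/5 | 3/10 | **7/10** | 2/5 | 1/2 |

The algorithm of [7] returns the two paths on this graph, yet $a_2$ has true confidence above ε. So would an omitted leaf attached to $a_2$. The proof in [7] splits a walk at its last return from the omitted vertices. The rest of the walk is then conditioned to stay in $H$, so its absorption probabilities need not be $\mathbf f^e$.

DEFINITION 2. *For $A\subseteq e^-$, let $R(A)$ be the effective resistance in $H$ between $A$ and the set of all labeled vertices and the sink. The* spread *of $H$ is:*

$$\rho=\frac{\max_{i\in e^-}R(\{i\})}{R(e^-)}\ \ge 1 .$$

Suppose that every vertex of $H$ is within $T$ hops of $l$, the labeled vertices have total weighted degree $b$, and the smallest edge weight in $H$ is $w_{\min}$. Then $R(\{i\})\le T/w_{\min}$ and $1/R(e^-)\le b+\gamma|e|$. Therefore:

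$$\rho\le T(b+\gamma|e|)/w_{\min}. \tag{2}$$

### 3.2 Reduction to the surface

Fix a class $k$. Merge its labeled vertices into a vertex $s$, and merge the other labeled vertices and the sink into a vertex $t$. Deleting the sink edges of omitted vertices cannot decrease $f^*_i[k]$, so we delete them when proving upper bounds. Let $f$ be the resulting solution for class $k$, and let $u=1-f$.

For a nonempty $B\subseteq e^-$, eliminate all unlabeled vertices of $H$ outside $B$ by a Schur complement [5]. This leaves an equivalent network on $B\cup\{s,t\}$. Let $\sigma_i$ and $\tau_i$ be its weights from $i$ to $s$ and $t$, and let $L_B$ be the Laplacian of its edges within $B$. Put:

$$N=L_B+\operatorname{diag}(\tau),\qquad M=N+\operatorname{diag}(\sigma).$$

The matrix $M$ is positive definite, $M^{-1}$ is entrywise nonnegative, and $(M^{-1}\sigma)_i=f^e_i[k]\le\varepsilon$.

Except in Section 3.4, we take $B=e^-$. Then:

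$$\rho=(\mathbf 1^{\mathsf T}M\mathbf 1)\max_i\,(M^{-1})_{ii}. \tag{3}$$

Eliminating the omitted vertices adds a Laplacian $Z$ on $B$. So on $B$:

$$(M+Z)f=\sigma,\qquad (M+Z)u=\tau. \tag{4}$$

The first step converts low confidence into an inequality that survives the addition of $Z$.

PROPOSITION 1. *For all $g\in\mathbb R^B$, we have $\sum_i\sigma_ig_i^2\le\varepsilon\, g^{\mathsf T}Mg$. Consequently, $N\succeq(1-\varepsilon)M\succ0$ and $\sum_i\sigma_ig_i^2\le q\,g^{\mathsf T}Ng$.*

**Proof:** The nonnegative matrix $M^{-1}\operatorname{diag}(\sigma)$ has row sums at most ε, so its spectral radius is at most ε. It is similar to the symmetric matrix $M^{-1/2}\operatorname{diag}(\sigma)M^{-1/2}$. Hence $\operatorname{diag}(\sigma)\preceq\varepsilon M$. The other claims follow from $N=M-\operatorname{diag}(\sigma)$. ■

We will apply this inequality to the square root of a Green function.

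PROPOSITION 2. *Let $Q=L+\operatorname{diag}(\kappa)$ be positive definite, where $L$ is a Laplacian and $\kappa\ge0$. Let $G$ be column $a$ of $Q^{-1}$, and let $g=\sqrt G$. Then:*

$$g^{\mathsf T}Qg\le1+\tfrac14\ln\big(G_a\,\mathbf 1^{\mathsf T}Q\mathbf 1\big).$$

**Proof:** The vector $G$ is positive on the component of $a$ and zero elsewhere, so we may restrict to that component. Summing the entries of $QG$ gives $\sum_i\kappa_iG_i=1$. Thus $g^{\mathsf T}Qg=1+g^{\mathsf T}Lg$.

The Cauchy–Schwarz inequality, applied to $\int_Y^X dz/(2\sqrt z)$, gives $(\sqrt X-\sqrt Y)^2\le\frac14(X-Y)(\ln X-\ln Y)$. Summing over edges:

$$4g^{\mathsf T}Lg\le(\ln G)^{\mathsf T}LG=\ln G_a-\sum_i\kappa_iG_i\ln G_i=\sum_i\kappa_iG_i\ln\frac{G_a}{G_i}.$$

By Jensen's inequality with weights $\kappa_iG_i$, the last sum is at most $\ln(G_a\sum_i\kappa_i)$. ■

### 3.3 Bounds in terms of the spread

PROPOSITION 3. *If $H$ has spread $\rho$, then $\Phi(H)\le\varepsilon(1+\frac14\ln\rho)$.*

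**Proof:** Let $a\in e^-$, let $G$ be column $a$ of $(M+Z)^{-1}$, and let $g=\sqrt G$. By (4) and Proposition 1:

$$f_a=\sum_i\sigma_ig_i^2\le\varepsilon\,g^{\mathsf T}Mg\le\varepsilon\,g^{\mathsf T}(M+Z)g.$$

Since $Z\succeq0$ and $Z\mathbf 1=0$, we have $G_a\le(M^{-1})_{aa}$ and $\mathbf 1^{\mathsf T}(M+Z)\mathbf 1=\mathbf 1^{\mathsf T}M\mathbf 1$. Now apply Proposition 2 and (3). ■

For comparison, the usual spectral estimate of a hitting time turns Proposition 1 into $f_a\le\varepsilon(1+\frac12\ln(\sum_i\sigma_i/\sigma_a))$. That ratio can be infinite, even in small unweighted graphs. The spread is always controlled by (2).

Proposition 3 is uninformative once $\ln\rho$ exceeds $4/\varepsilon$. The next bound is below 1 for every $\rho$.

PROPOSITION 4. *If $H$ has spread $\rho$, then:*

$$1-\Phi(H)\ge\Big(\frac{55\rho}{1-\varepsilon}\Big)^{-\theta}.$$

**Proof:** We use the Green function of the network with $s$ removed, and compare two sums over its edges.

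Let $Q=N+Z$, which is positive definite by Proposition 1. It describes a network on $B\cup\{t\}$, whose weights we denote by $\omega_{ij}$, with $\omega_{it}=\tau_i$. Every vertex of this network is connected to $t$, so $u>0$ by (4). Fix $a\in B$, let $G$ be column $a$ of $Q^{-1}$, and let $g=\sqrt G$. Set $G_t=0$, $u_t=1$, and $y_{ij}=\ln(u_j/u_i)$. Then:

$$\ln\frac1{u_a}=\sum_{\{i,j\}}\omega_{ij}(G_i-G_j)y_{ij},\qquad \sum_i\sigma_iG_i=\sum_{\{i,j\}}\omega_{ij}\,J(G_i,G_j,y_{ij}), \tag{5}$$

where $J(X,Y,y)=X(\exp(y)-1)+Y(\exp(-y)-1)$. The first identity expands $(-\ln u)^{\mathsf T}QG$. For the second, write (4) as $\sigma_i=\sum_j\omega_{ij}(u_j/u_i-1)$, multiply by $G_i$, and sum over $i$.

We claim that for $X,Y\ge0$, real $y$, and $0<\alpha<1$:

$$(X-Y)y\le\alpha J(X,Y,y)+\frac{(1-\alpha)^2}{\alpha}\big(\sqrt X-\sqrt Y\big)^2. \tag{6}$$

Both sides are invariant under $(X,Y,y)\mapsto(Y,X,-y)$, so assume $X\ge Y$ and $X>0$. If $y\le0$, then $\alpha J\ge\alpha(X-Y)y\ge(X-Y)y$. If $y>0$, then:

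$$J=(X-Y)\sinh y+(X+Y)(\cosh y-1)\ge(X-Y)y+\tfrac12(X+Y)y^2,$$

and therefore:

$$(X-Y)y-\alpha J\le(1-\alpha)(X-Y)y-\frac\alpha2(X+Y)y^2\le\frac{(1-\alpha)^2(X-Y)^2}{2\alpha(X+Y)}.$$

Since $(\sqrt X+\sqrt Y)^2\le2(X+Y)$, this proves (6).

Sum (6) over the edges, and use (5) and Proposition 1:

$$\ln\frac1{u_a}\le\alpha\sum_i\sigma_ig_i^2+\frac{(1-\alpha)^2}{\alpha}g^{\mathsf T}Qg\le\Big(\alpha q+\frac{(1-\alpha)^2}\alpha\Big)g^{\mathsf T}Qg.$$

For $\alpha=\sqrt{1-\varepsilon}$, the factor in parentheses is $2/\alpha-2=4\theta$. Moreover, $G_a\le(M^{-1})_{aa}/(1-\varepsilon)$ and $\mathbf 1^{\mathsf T}Q\mathbf 1\le\mathbf 1^{\mathsf T}M\mathbf 1$. Proposition 2 now gives:

$$\ln\frac1{u_a}\le\theta\Big(4+\ln\frac\rho{1-\varepsilon}\Big).$$

The claim follows because $\exp(4)<55$. ■

### 3.4 Bounds in terms of the number of vertices

The following bound holds whatever the weights are.

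PROPOSITION 5. *Let $H$ have at most $m$ surface vertices, and let $W$ be a completion with at most $h$ omitted vertices. Put $r=\min\{h+1,\lceil m/2\rceil\}$. Then $\|\mathbf f^*_i\|_\infty\le1-(1-\varepsilon)^r$ for all $i\notin e^+$.*

**Proof:** Fix $a\in e^-$. We first replace the completion by a merging of surface vertices, and then compare consecutive values of $u$.

Take an edge of $W$ that is not in $H$, and let $w$ be its weight. If deleting it separates some vertices from all labels, these vertices are all omitted and carry no current, so we discard them. Otherwise, by the Sherman–Morrison formula, adding $x$ to its weight changes $f_a$ by $\beta x/(1+\beta'x)$, for constants $\beta$ and $0\le\beta'<1/w$. This is monotone for $x\in[-w,\infty)$. Hence either deleting or contracting the edge does not decrease $f_a$.

Treat all such edges in turn, discarding loops. We are left with $H$ in which some disjoint groups of surface vertices are merged. Each group has at least two surface vertices and has absorbed at least one omitted vertex. If $a$ is in no group, make it a group by itself. There are now at most $r$ groups.

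Let $B$ be their union, and let $u$ refer to the merged network. Then $u$ is constant on each group, and $Mu-\tau$ sums to zero over each group. List the values of $u$ on $B$ that are below 1 as $\lambda_1<\dots<\lambda_p$, where $p\le r$, and set $\lambda_{p+1}=1$. For $j\le p$, sum over $A=\{i\in B:u_i\le\lambda_j\}$:

$$\sum_{i\in A}\sigma_iu_i=\sum_{i\in A,\ i'\in B\setminus A}|N_{ii'}|(u_{i'}-u_i)+\sum_{i\in A}\tau_i(1-u_i)\ge(\lambda_{j+1}-\lambda_j)\,\mathbf 1_A^{\mathsf T}N\mathbf 1_A .$$

By Proposition 1, the left side is at most $\lambda_jq\,\mathbf 1_A^{\mathsf T}N\mathbf 1_A$, and this quadratic form is positive. So $\lambda_{j+1}\le(1+q)\lambda_j=\lambda_j/(1-\varepsilon)$. It follows that $u_a\ge(1-\varepsilon)^r$. ■

### 3.5 Algorithm

A bound outside the core controls the error everywhere. We set $\mathbf f^e_i=\mathbf 0$ at omitted vertices.

PROPOSITION 6. *Let $\delta\ge\max\{\varepsilon,\Phi(H)\}$. In every completion, $\|\mathbf f^*_i-\mathbf f^e_i\|_\infty\le\delta$ at all vertices. At core vertices:*

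$$\|\mathbf f^*_i-\mathbf f^e_i\|_\infty\le\delta\,\frac{1-\|\mathbf f^e_i\|_\infty}{1-\varepsilon}. \tag{7}$$

**Proof:** Outside the core, both solutions have entries in $[0,\delta]$. From a core vertex $i$, the walks on $H$ and $W$ agree until they reach the surface. If this happens before absorption with probability $p$, the error at $i$ is at most $p\delta$. As in [7], $\|\mathbf f^e_i\|_\infty\le1-p+p\varepsilon$, which gives (7). ■

Proposition 2 of [7] is (7) without the factor $\delta$, and so it does not vanish as $\varepsilon\to0$.

To reach a target accuracy $\delta\in(0,1)$, we let the threshold in the algorithm of [7] depend on the iteration.

**Algorithm 1** Subgraph growth with a certified error.

1. Let $e$ consist of the labeled vertices and their neighbors, and set $T=1$.
2. Compute the HS on the subgraph induced by $e$.
3. Let $\rho_T$ be the right side of (2), and set $\varepsilon_T=\delta/(1+\frac14\ln\rho_T)$.
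4. Add to $e$ all neighbors of vertices with confidence above $\varepsilon_T$. If none is new, stop. Otherwise increase $T$ by one and go to step 2.

At termination, the subgraph is an $\varepsilon_T$-subgraph whose vertices are within $T$ hops of $l$. By (2) and Propositions 3 and 6, its HS is within $\delta$ of the true HS at every vertex. In particular, its core contains every vertex whose true confidence exceeds $\delta$.

## 4. WORST-CASE SUBGRAPHS

We now show that Propositions 3, 4, and 5 are sharp. The extremal subgraphs are just disjoint paths between the labels.

### 4.1 Setup

Let $\gamma=0$, and let $s$ have class 1. The vertex $t$ stands for $c-1\ge1/\varepsilon$ labeled vertices of distinct other classes, and each edge to $t$ is split equally among them. Each of these classes has probability at most ε at every unlabeled vertex. So such a vertex lies on the surface whenever $f^e_i[1]\le\varepsilon$.

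A completion can simulate the merging of a set of surface vertices to any accuracy, by joining them to one omitted vertex with sufficiently heavy edges. We therefore describe completions by merging.

### 4.2 Paths at separated scales

PROPOSITION 7. *For all ε, $m\ge1$, and $h\ge0$, the bound in Proposition 5 cannot be lowered.*

**Proof:** Let $K$ be large. For $j=1,\dots,r$, join $s$ to $a_j$ with weight $qK^{-2j}$. Join $a_1$ to $t$ with resistance $K^2$. For $j\ge2$, add a path $a_j,b_j,t$ with resistances $K^{2j}-K^{2j-1}$ and $K^{2j-1}$. Class 1 has probability ε at each $a_j$ and $\varepsilon/K$ at each $b_j$. So there are $2r-1\le m$ surface vertices.

Merge $a_j$ with $b_{j+1}$ for all $j<r$, using $r-1\le h$ omitted vertices. Write $u_j$ for the value of $u$ at $a_j$, and let $u_0=1$. The harmonic equation at $a_j$, multiplied by $K^{2j}$, reads $qu_j=u_{j-1}-u_j+O(1/K)$. Hence $u_r\to(1+q)^{-r}=(1-\varepsilon)^r$ as $K\to\infty$. ■

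### 4.3 Paths at a common scale

The last example has a very large spread. To match Proposition 4, we use paths of equal resistance. Merging them will produce the following recursion.

PROPOSITION 8. *Let $\vartheta>0$. Suppose that $u_1,\dots,u_{p+1}\in[0,1]$ satisfy $u_{j+1}-u_j\ge\vartheta(1+\vartheta)j^{-2}\sum_{i\le j}u_i$ for all $j\le p$. Then $u_1\le\big(\frac{p+1}{1+\vartheta}\big)^{-\vartheta}$.*

**Proof:** Let $v_j=\prod_{i<j}(1+\vartheta/i)$. By induction, $\sum_{i\le j}v_i=v_j(j+\vartheta)/(1+\vartheta)$. If $u_i\ge u_1v_i$ for all $i\le j$, then:

$$u_{j+1}\ge u_1v_j\Big(1+\frac{\vartheta(j+\vartheta)}{j^2}\Big)\ge u_1v_{j+1}.$$

So $u_1\le1/v_{p+1}$. Finally, $\ln(1+\frac\vartheta j)\ge\frac\vartheta{j+\vartheta}\ge\vartheta\ln\frac{j+1+\vartheta}{j+\vartheta}$, and these terms telescope. ■

PROPOSITION 9. *For all ε and $\rho\ge1$, we have $1-\Phi(\varepsilon,\rho)\le\big((1-\varepsilon)^2\rho/2\big)^{-\theta}$.*

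**Proof:** If $\rho<q+2$, the right side exceeds 1. Otherwise let $n=\lfloor\rho/(q+2)\rfloor$. For $i=1,\dots,n$, take a path:

$$s,\ (i,i),\ (i,i+1),\ \dots,\ (i,n),\ t.$$

Its first edge has weight $q$. The other weights are chosen so that the resistance along the path from $(i,j)$ to $t$ is $\sqrt{i/j}$.

Class 1 has probability $\varepsilon\sqrt{i/j}$ at $(i,j)$, so all unlabeled vertices lie on the surface. Each has resistance at most 1 to the labels, and $1/R(e^-)=nq+\sum_i\sqrt{n/i}<(q+2)n$. Thus the spread is less than $\rho$.

For each $j$, merge the vertices $(i,j)$, $i\le j$, into a node $j$, and call $t$ node $n+1$. For $j\le n$, node $j$ is joined to $s$ with weight $q$ and to node $j+1$ with some weight $C_j$. We have $C_n\le2n\le4n^2$. For $j<n$:

$$C_j=\sum_{i\le j}\frac1{\sqrt{i/j}-\sqrt{i/(j+1)}}<(2\sqrt j-1)\cdot2\sqrt j\,(j+1)\le4j^2. \tag{8}$$

The first inequality uses $\sum_{i\le j}i^{-1/2}\le2\sqrt j-1$ and $j^{-1/2}-(j+1)^{-1/2}>1/(2\sqrt j(j+1))$. The second uses $j+1\ge2\sqrt j$.

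Summing the harmonic equations at nodes $1,\dots,j$ gives:

$$C_j(u_{j+1}-u_j)=q\sum_{i\le j}u_i. \tag{9}$$

Since $q=4\theta(1+\theta)$, Proposition 8 applies with $\vartheta=\theta$ and $p=n$. It remains to note that $n+1\ge\rho/(q+2)$ and $(q+2)(1+\theta)\le2/(1-\varepsilon)^2$. ■

This completes the proof of (1). Because $\theta=\varepsilon/4+O(\varepsilon^2)$, we also obtain:

$$\liminf_{\varepsilon\to0}\frac{\Phi(\varepsilon,\rho)}\varepsilon\ge\frac14\ln\frac\rho2 .$$

So the constant $\frac14$ in Proposition 3 is optimal.

The algorithm of [7] does not avoid these examples. Join every surface vertex to $t$ by an edge of negligible weight. The algorithm then starts from $H$ and stops at once.

## 5. INDIVIDUAL PREDICTIONS

The bounds above hold for all surface vertices together. One might hope to do better by computing the worst case for a given vertex of a given subgraph. We show that even a crude estimate is intractable under the Small-Set Expansion Hypothesis (SSEH) [12].

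### 5.1 Small-set expansion

Let $X$ be a graph with symmetric weights $x_{vv'}$, whose degrees $\pi_v$ sum to 1. Write $x(\partial S)$ for the total weight leaving a set $S$. Let $I_\eta(\mu)=\Pr[\xi\ge z>\xi']$, where $\xi,\xi'$ are standard Gaussians with correlation $1-\eta/2$, and $\Pr[\xi\ge z]=\mu$.

Raghavendra, Steurer, and Tulsiani [13, Theorem 3.5] prove that under SSEH, for all $n\in\mathbb N$ and $\eta,\beta>0$, it is NP-hard to distinguish two cases:

- **Yes:** the vertices split into sets $S_1,\dots,S_n$ with $\pi(S_i)=1/n$ and $x(\partial S_i)\le(\eta+o(\eta))/n$.
- **No:** $x(\partial S)\ge I_\eta(\pi(S))-\beta$ for every $S$.

As $\eta\to0$, the ratio $I_\eta(\mu)/\sqrt\eta$ tends to $\varphi(z)/\sqrt{2\pi}$ uniformly on $[n^{-2},\frac12]$, where $\varphi$ is the Gaussian density. Also, $\varphi(z)$ is at least a constant times $\mu\sqrt{\ln(1/\mu)}$ for $\mu\le\frac12$. Given $n$, take $\eta$ small enough and $\beta=\sqrt\eta/n$. Then $x(\partial S_i)\le2\eta/n$ in the Yes case. In the No case:

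$$x(\partial S)\ge c_0\,\pi(S)\sqrt{\eta\ln(1/\pi(S))}-\sqrt\eta/n\qquad\text{whenever }\pi(S)\le\tfrac12, \tag{10}$$

for an absolute constant $c_0\in(0,1]$. For $\pi(S)<n^{-2}$, this holds because the right side is negative.

### 5.2 Computational complexity

PROPOSITION 10. *Assume SSEH. For every $\delta\in(0,\frac12)$, there are $\varepsilon\le\delta$ and $c$ such that, given $H$ and $a\in e^-$, it is NP-hard to distinguish the following cases:*

1. *Some completion has $f^*_a[1]\ge1-\delta$.*
2. *Every completion has $\|\mathbf f^*_a\|_\infty\le\delta$.*

**Proof:** We use the setup of Section 4.1. The constants $n$ and $q\le1$ are fixed at the end.

Since (8) is strict, there are an integer $D=D(n)$ and multiples $p_{ij}$ of $1/D$, close to $\sqrt{i/j}$, such that:

$$1=p_{ii}>p_{i,i+1}>\dots>p_{in}>0,\qquad\sum_{i\le j}\frac1{p_{ij}-p_{i,j+1}}\le4j^2\quad(j<n).$$

A *line of conductance $\kappa$* is a path of $2D$ edges, each of weight $2D\kappa$. Build $H$ from $X$ as follows:

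- Join each vertex $v$ to $s$ by an edge of weight $qn\pi_v$, and to $t$ by a line of conductance $n\pi_v$.
- Replace each edge $vv'$ with $v\ne v'$ by a line of conductance $nx_{vv'}/\eta$.
- Join a new vertex $a$ to $t$ by a line of conductance 1.

Class 1 has probability ε at the vertices of $X$ and at most ε at all other unlabeled vertices. So all of them lie on the surface.

*Yes case.* View each line between different parts as two half-lines of doubled conductance. Assign to $S_i$ the half-lines that start in it and its lines to $t$. Assign the line at $a$ to $S_1$. The total conductance assigned to each part is at most $4+1+1=6$.

On every line or half-line assigned to $S_i$, and for each $j\ge i$, give mark $j$ to the vertex at which a fraction $p_{ij}$ of its length remains. Merge all vertices with mark $j$ into a node $j$. Then node $j$ contains $S_j$, and node 1 contains $a$. Lines within a part become loops. The pieces beyond mark $n$ join node $n$ to itself or to $t$.

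Hence (9) holds for $j<n$, with $C_j\le24j^2$. Proposition 8 with $\vartheta=q/48$ and $p=n-1$ gives:

$$1-f_a\le(n/2)^{-q/48}. \tag{11}$$

*No case.* Take any completion, and let $\mathcal E$ be its Dirichlet form. Let $G$ be its Green function with pole at $a$, vanishing at $s$ and $t$. Then $f_a=qn\sum_v\pi_vG_v$. The line at $a$ ensures that $0\le G\le G_a\le1$.

For $\lambda>0$, let $g$ be either $\min\{G,\lambda\}$ or $\min\{(G-\lambda)_+,\lambda\}$. Both are nondecreasing 1-Lipschitz functions of $G$, so $\mathcal E(g,g)\le\mathcal E(g,G)=g_a\le\lambda$. The energy on a line is at least its conductance times the squared difference between its ends. Therefore:

$$n\sum_v\pi_vg_v^2+\frac n\eta\sum_{\{v,v'\}}x_{vv'}(g_v-g_{v'})^2\le\lambda. \tag{12}$$

Let $\mu(\lambda)=\pi(\{v:G_v>\lambda\})$. The first choice of $g$ gives $\mu(\lambda)\le1/(n\lambda)$.

Now take the second choice, with $2/n\le\lambda\le1$. For $0<y<\lambda^2$, the set $\{v:g_v^2>y\}$ has measure at most $1/(n\lambda)\le\frac12$. Apply (10) to it and integrate over $y$:

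$$c_0\sqrt{\eta\ln(n\lambda)}\sum_v\pi_vg_v^2-\frac{\lambda^2\sqrt\eta}n\le\sum_{\{v,v'\}}x_{vv'}|g_v^2-g_{v'}^2|\le\sqrt{\frac{\eta\lambda}n}\sqrt{\frac{2\lambda}n}.$$

The last step uses the Cauchy–Schwarz inequality and (12). Since $\lambda^2\mu(2\lambda)\le\sum_v\pi_vg_v^2$, we get $n\mu(2\lambda)\le3/(c_0\lambda\sqrt{\ln(n\lambda)})$. Using $\mu\le1$ for $\lambda<2/n$:

$$f_a=2q\int_0^{1/2}n\mu(2\lambda)\,d\lambda\le q\Big(4+\frac{12}{c_0}\sqrt{\ln n}\Big). \tag{13}$$

Every other class has probability at most ε at $a$.

Finally, let $q$ be a rational number within a factor of two of $(\ln n)^{-3/4}$. As $n$ grows, ε and the right sides of (11) and (13) all tend to zero. Fix $n$ so that all three are below $\delta$. ■

## 6. CONCLUSIONS

A surface of low confidence does not confine the confident predictions to the core, but it limits how confident the others can be. We determined this limit exactly in terms of the number of surface and omitted vertices, and up to a constant factor in the spread. Lowering the threshold by a factor of $1+\frac14\ln\rho$ gives a uniform error guarantee. Under SSEH, the worst case at a single vertex cannot be approximated efficiently within any constant factor.

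Our upper bounds hold for all $c$ and $\gamma$, while the matching examples are weighted and use $c\ge1+1/\varepsilon$ classes. The failure itself needs only two classes. For $\varepsilon>\frac12$, build the examples at level $2-1/\varepsilon$, and split each edge to $t$ between classes 1 and 2 in the ratio $(1-\varepsilon):\varepsilon$. The surface probabilities then lie in $[1-\varepsilon,\varepsilon]$, and the true confidence still approaches 1. We have not determined the optimal exponent for two classes without regularization, or for unweighted graphs.
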